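\documentclass[12pt,oneside]{article}
\usepackage{amsmath,amssymb,latexsym}
\usepackage[english]{babel}

\newtheorem{thm}{Theorem}[subsection]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{fact}[thm]{Fact}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{expl}[thm]{Example}

\DeclareMathOperator*{\bigboxplus}{\text{\Large $\boxplus$}}
\DeclareMathOperator{\maj}{maj}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\pf}{\noindent{\bf Proof:} }
\newcommand{\epf}{$\Box$\medskip}
\numberwithin{equation}{section}

\begin{document}

\title{On the Length of Formulas for an Idempotent and Non-Associative Sum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In \cite{b13}, Briec extended $\mathbb B$-convexity to the whole Euclidean
space by means of an idempotent and non-associative operation $\boxplus$. He
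showed that its $n$-ary extension can be written with the binary operation
alone, by a formula whose length is of order $n!$. We ask how short such a
formula can be. The least length is shown to lie between $1.08^n$ and
$2^{n+o(n)}$ for large $n$, even when nonnegative scalars are allowed. On the
scale $\{-k,\dots,k\}$ it is $n^{\Theta(k)}$ for $k\leq n^{1-\varepsilon}$. In
contrast, polynomially many operations suffice if one may reuse intermediate
results, or change signs, or take maxima and minima. As a consequence, the
number of rounds of pairwise joins needed to reach a $\mathbb B^\sharp$-convex
combination of $n$ points is linear in $n$ in the worst case, whereas it is
logarithmic in an orthant.
\end{abstract}

{\bf AMS:} 08A40, 52A01, 68Q17

\section{Introduction}

$\mathbb B$-convexity, introduced by Briec and Horvath \cite{bh}, is governed
on the nonnegative orthant by the operation $\max$. To treat arbitrary signs,
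Briec \cite{b13} uses the operation $\boxplus$ that returns the argument of
larger absolute value, and returns $0$ on two opposite arguments. It is not
associative, so its $n$-ary extension is defined separately, by
$$\bigboxplus_{i=1}^n x_i=\lim_{p\to\infty}\Big(\sum_{i=1}^n x_i^{2p+1}\Big)^{\frac1{2p+1}}.$$
This extension underlies the later theory of limit determinants \cite{b20} and
limit polytopes \cite{b25}. It is tied to the binary operation by the identity
\cite[Proposition 2.3.3]{b13}
\begin{equation}\label{rec}
\bigboxplus_{i}x_i=\bigboxplus_{i}\Big[x_i\boxplus\Big(\bigboxplus_{j\neq i}x_j\Big)\Big].
\end{equation}
Each square bracket equals either $0$ or the left-hand side, so the outer sum
may be parenthesized at will. This is why a set that is stable under
combinations of two points is stable under combinations of $n$ points.

The same binary operation occurs in decision theory as the symmetric maximum of
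Grabisch \cite{gr}, and the $n$-ary extension is his strong rule. In \cite{gr}
and in Couceiro and Grabisch \cite{cg}, parentheses are placed after the values
have been inspected. Identity \eqref{rec} says more: at the price of repeating
the variables, one expression serves for all values. When unfolded, it has a
length of order $n!$, and it uses of the order of $n2^n$ operations if common
subexpressions are shared. We know of no earlier improvement of these bounds
and of no nontrivial lower bound. On $\{-1,0,1\}$ such expressions are
representative voting systems \cite{fi}. The length of terms in general finite
algebras is studied in \cite{amo}.

This paper determines the order of growth. The shortest expression has length
$2^{\Theta(n)}$, and the least depth of parentheses is $\Theta(n)$ (Theorem
\ref{main}). If the arguments range over $\{-k,\dots,k\}$, with
$k\leq n^{1-\varepsilon}$, the least length is $n^{\Theta(k)}$ (Corollary
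\ref{scale}). On the other hand, sharing subexpressions brings the number of
operations down to a polynomial (Proposition \ref{peel}). Thus formulas and
circuits over $(\Real,\boxplus)$ are exponentially far apart on the sum itself.
Short formulas also exist once $\max$ and $\min$ are allowed, so the obstruction
is not monotonicity alone.

Several tools come from complexity theory. The lower bounds follow the method
of random restrictions of Subbotovskaya \cite{su}, and one of them uses the
classical bound on the influences of a monotone function \cite[Chapter 2]{od}.
Balanced splittings play a similar part in the study of monotone arithmetic
formulas \cite{ss}. The polynomial constructions use Valiant's amplification
\cite{va} and an analogue of Berkowitz's pseudo-complements
\cite[Chapter 6]{we}.

Section 2 defines terms and gives the upper bounds. Section 3 proves the lower
bounds, first on the real line and then on finite scales. Section 4 applies
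them to $\mathbb B^\sharp$-convexity.

\section{Binary Expressions of the $n$-ary Operation}

Let $[n]=\{1,\dots,n\}$ and let $e_1,\dots,e_n$ be the canonical basis of
$\Real^n$. As in \cite{b13}, for $x\in\Real^n$, $I\subset[n]$ and
$\alpha\in\Real$, put
$$\xi_I[x](\alpha)=|\{i\in I:x_i=\alpha\}|-|\{i\in I:x_i=-\alpha\}|.$$
The sum $\digamma_I(x)=\bigboxplus_{i\in I}x_i$ is the number $\alpha$ of
largest absolute value such that $\xi_I[x](\alpha)>0$, and it is $0$ if there
is no such number \cite[Proposition 2.2.3]{b13}. We omit the index $I$ when
$I=[n]$.

\subsection{Terms, Length and Depth}

For $\mu>0$, the {\bf truncation} $[u]_\mu$ of a real number $u$ is $u$ if
$|u|\geq\mu$, and $0$ otherwise. We also put
$$u\triangleleft v=u\boxplus(u\boxplus v),\qquad
\maj(u,v,w)=(u\boxplus v)\triangleleft w.$$
The following properties are read off from the definitions. By $(d)$,
$\triangleleft$ is the left sum of Loho and Skomra \cite{ls}.

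\begin{fact}\label{basic}
$(a)$ The operation $\boxplus$ is commutative and nondecreasing in each
argument, and $t(u\boxplus v)=tu\boxplus tv$ for all $t\in\Real$.

\noindent $(b)$ Truncation is nondecreasing, and
$[u\boxplus v]_\mu=[u]_\mu\boxplus[v]_\mu$.

\noindent $(c)$ If a list contains no two opposite nonzero numbers, every
parenthesized sum of it equals its member of largest absolute value.

\noindent $(d)$ The operation $\triangleleft$ is associative, and
$u_1\triangleleft\cdots\triangleleft u_m$ is the first $u_j$ of largest
absolute value.

\noindent $(e)$ If $u,v,w\in\{-M,M\}$, then $\maj(u,v,w)$ is the value that
occurs at least twice.
\end{fact}

\begin{defn}
A {\bf term} is a finite ordered binary tree whose leaves have labels $tx_i$,
with a coefficient $t\geq0$. It is {\bf pure} if all coefficients are $1$. Its
{\bf length} is the number of leaves, and its {\bf depth} is the largest
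distance from the root to a leaf.
\end{defn}

Applying $\boxplus$ at the inner nodes gives each node $v$ a value $v(x)$,
which is an odd and nondecreasing function of $x$. A term $T$ {\bf represents}
the function $T(x)$ computed at its root. By Fact \ref{basic}.a, nothing would
be gained by allowing nonnegative scalars at the inner nodes. The root is drawn
at the top.

Let $L(n)$ and $D(n)$ be the least length and the least depth of a term
representing $\digamma$ on $\Real^n$. Let $L(n,k)$ and $D(n,k)$ be the same
quantities when equality is required only on $\{-k,\dots,k\}^n$. Clearly
$L\leq2^D$ in both cases.

\subsection{Construction of a Term of Linear Depth}

\begin{prop}\label{upper}
The map $\digamma$ is represented on $\Real^n$ by a pure term of depth at most
$n+O(\log^2n)$.
\end{prop}
\pf For a partition $[n]=I\cup J$ we have
\begin{equation}\label{split}
\digamma_I(x)\boxplus\digamma_J(x)\in\{0,\digamma(x)\},
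\end{equation}
as in \cite[Lemma 2.3.6]{b13}. Indeed, suppose that the left-hand side is
$\alpha\neq0$. Then $\xi_I[x]$ and $\xi_J[x]$ vanish at all numbers of absolute
value greater than $|\alpha|$. At $\alpha$ both are nonnegative and one is
positive, so $\digamma(x)=\alpha$.

Let $n\geq3$, $m=\lfloor n/2\rfloor$ and $a=\lceil m/2\rceil$. Call matching a
family of $m$ disjoint pairs in $[n]$. A uniformly random set of size $2a$ is a
union of pairs of a given matching with probability
$$\rho=\binom ma\Big/\binom n{2a}\geq\frac{2^{m-n}}{m+1}.$$
There are fewer than $e^{n^2}$ matchings. Drawing $\lceil n^2/\rho\rceil$ sets
independently, we see that there is a family $\mathcal S$ of $O(n^32^{n/2})$
sets of size $2a$ which contains a union of pairs of every matching.

Suppose that $\digamma(x)=\alpha\neq0$. Pair each entry of absolute value
greater than $|\alpha|$ with an opposite entry, pair each entry $-\alpha$ with
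an entry $\alpha$, and complete these disjoint pairs to a matching. Let
$I\in\mathcal S$ be a union of its pairs, and let $J=[n]\setminus I$. One of
$\digamma_I(x),\digamma_J(x)$ is $\alpha$, and the other is $\alpha$ or has a
smaller absolute value. Their sum is therefore $\alpha$. With \eqref{split},
this gives for all $x$
$$\digamma(x)=\bigboxplus_{I\in\mathcal S}
\big[\digamma_I(x)\boxplus\digamma_{[n]\setminus I}(x)\big],$$
where the outer sum may be parenthesized at will.

With a balanced tree, this step costs a depth of $n/2+O(\log n)$. It leaves
sums of at most $\lfloor n/2\rfloor+1$ variables. After $O(\log n)$ such steps
only sums of one or two variables remain, and the total depth is at most
$n+O(\log^2n)$. \epf

\begin{expl}
For $n=4$ it suffices to add the three terms
$(x_1\boxplus x_2)\boxplus(x_3\boxplus x_4)$,
$(x_1\boxplus x_3)\boxplus(x_2\boxplus x_4)$ and
$(x_1\boxplus x_4)\boxplus(x_2\boxplus x_3)$. The length is $12$, against $40$
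for \eqref{rec}.
\end{expl}

\subsection{Erasing the Entries of Largest Absolute Value}

We use the following known result \cite{aks,va}: for $m\geq2$ and
$1\leq l\leq m$, the Boolean function ``at least $l$ of $m$ variables are
true'' has a formula of depth $O(\log m)$ in the binary connectives $\wedge$
and $\vee$.

For a nonempty $I\subset[n]$, define
$$G_I(x)=M\sgn\big(\xi_I[x](M)\big),\qquad\text{where }M=\max_{i\in I}|x_i|.$$
Thus $G_I$ takes a vote among the entries of largest absolute value. In case of
a tie it returns $0$, whatever the smaller entries are.

\begin{lem}\label{vote}
For $n\geq2$, the map $G_{[n]}$ is represented on $\Real^n$ by a pure term of
depth $O(\log n)$.
\end{lem}
\pf Every term vanishes at $0$. Let $x\neq0$, $M=\max_i|x_i|$ and
$s_i=[x_i]_M/M\in\{-1,0,1\}$. Let $\phi_1(s)$ and $\phi_2(s)$ be the signs of
the first nonzero members of the respective lists
$$\Big(\sum_is_i,\ s_1,\dots,s_n\Big)\qquad\text{and}\qquad
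\Big(\sum_{i\geq1}s_i,\ \sum_{i\geq2}s_i,\dots,\sum_{i\geq n}s_i\Big).$$
If $\sum_is_i\neq0$, both equal the sign of this sum. Otherwise
$\phi_1(s)=s_j=-\phi_2(s)$, where $s_j$ is the first nonzero entry of $s$.
Hence $G_{[n]}(x)=M\phi_1(s)\boxplus M\phi_2(s)$, and it is enough to represent
$M\phi(s)$ for $\phi\in\{\phi_1,\phi_2\}$. Note that $\phi$ is odd and that
$\phi(s)\sum_is_i\geq0$.

The first nonzero member of a list of integers $(\sigma_j)$ is positive if and
only if, for some $j$, we have $\sigma_j\geq1$ and $\sigma_l\geq0$ for all
$l<j$. For our lists, each of these inequalities is a threshold condition on
some of the $2n$ statements ``$s_i\geq0$'' and ``$s_i\geq1$''. So
``$\phi(s)=1$'' has a formula of depth $O(\log n)$ in these statements, with
the connectives $\wedge,\vee$. Turn it into a pure term $C(x,p,q)$ by the
substitutions
$$\begin{array}{ll}
\text{``}s_i\geq0\text{''}\mapsto x_i\triangleleft p,\qquad&
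u\vee v\mapsto\maj(u,v,p),\\
\text{``}s_i\geq1\text{''}\mapsto x_i\triangleleft q,&
u\wedge v\mapsto\maj(u,v,q).
\end{array}$$
If $(p,q)=(M,-M)$, this term evaluates the formula with $M$ for true and $-M$
for false. Thus $C(x,M,-M)=M\phi(s)$. By oddness,
$C(x,-M,M)=-C(-x,M,-M)=M\phi(s)$ too. Therefore, for $p,q\in\{-M,M\}$, the term
$\maj(p,q,C(x,p,q))$ equals $M\phi(s)$ unless $p=q=-M\phi(s)$, in which case it
equals $-M\phi(s)$.

Now substitute for $p$ and $q$ the left sums of $x_1,\dots,x_n$ in two
independent uniformly random orders, written with depth $O(\log n)$. Each of
them is a uniformly random entry of absolute value $M$. Since
$\phi(s)\sum_is_i\geq0$, the resulting random term has the wrong sign with
probability at most $1/4$.

Applying $\maj$ to three independent copies turns an error probability
$\delta$ into at most $3\delta^2$. After $j$ rounds the error probability is at
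most $(3/4)^{2^j}$, which is less than $3^{-n}$ once $2^j\geq4n$. By Fact
\ref{basic}.a and b, the sign of the output depends on $x$ only through $s$.
There are fewer than $3^n$ vectors $s$, so some outcome is correct for all $x$.
\epf

A {\bf circuit} is a sequence of applications of $\boxplus$, each to variables
or to earlier results. Unlike a term, it may use a result several times.

\begin{prop}\label{peel} Let $n\geq2$.

\noindent $(a)$ For all $k\geq1$, there is a pure term of depth $O(k\log n)$
which equals $\digamma(x)$ whenever the entries of $x$ have at most $k$
distinct nonzero absolute values. In particular $D(n,k)=O(k\log n)$.

\noindent $(b)$ The map $\digamma$ is computed on $\Real^n$ by a circuit with
$n^{O(1)}$ operations.
\end{prop}
\pf Define $P:\Real^n\to\Real^n$ by
$$P_i(x)=x_i\boxplus G_{[n]\setminus\{i\}}(x).$$
This is the bracket of \eqref{rec} with $G$ in place of $\digamma$. Let
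$M=\max_i|x_i|>0$, and consider two cases.

$(i)$ $\xi[x](M)=0$. Then $G_{[n]\setminus\{i\}}(x)$ is $-x_i$ if $|x_i|=M$,
and $0$ otherwise. So $P$ replaces the entries of absolute value $M$ by $0$ and
keeps the others.

$(ii)$ $\xi[x](M)\neq0$. Put $\alpha=\digamma(x)=\pm M$. If $x_i\neq\alpha$,
then $G_{[n]\setminus\{i\}}(x)=\alpha$, so $P_i(x)\in\{0,\alpha\}$. If
$x_i=\alpha$, then $G_{[n]\setminus\{i\}}(x)\neq-\alpha$, so $P_i(x)=\alpha$.
Hence $P(x)$ is a nonzero vector of $\{0,\alpha\}^n$, and it again falls under
case $(ii)$.

In both cases $\digamma(P(x))=\digamma(x)$. If $x$ has at most $k$ nonzero
absolute values, it follows that $P^k(x)\in\{0,\digamma(x)\}^n$, and any
parenthesized sum of the entries of $P^k(x)$ equals $\digamma(x)$. Lemma
\ref{vote} now gives $(a)$. For $(b)$, take $k=n$ and note that one application
of $P$ evaluates $n$ terms of polynomial length. \epf

\begin{expl}
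If $x=(3,-3,2,2,-2,1)$, then $P(x)=(0,0,2,2,-2,1)$ and
$P^2(x)=(2,2,2,2,0,2)$. Hence $\digamma(x)=2$.
\end{expl}

\subsection{Change of Sign and Lattice Operations}

\begin{prop}\label{extra}
For $n\geq2$, the map $\digamma$ is given on $\Real^n$ by an expression of
depth $O(\log n)$, and hence of polynomial length, in each of the following
systems of operations: $(a)$ $\boxplus$ and $u\mapsto-u$; $(b)$ $\boxplus$,
$\max$ and $\min$.
\end{prop}
\pf $(a)$ Put $E(u,v)=(d\triangleleft u)\boxplus(-d)$, where
$d=u\boxplus(-v)$. If $u=v$, then $d=0$ and $E(u,v)=u$. Otherwise
$|d|\geq|u|$ and $E(u,v)=0$.

Fix $i$, and encode true by $x_i$ and false by $0$. Disjunction is then
$\boxplus$, and negation is $u\mapsto x_i\boxplus(-u)$. The statements
``$x_j=\pm x_i$'' are encoded by $E(x_i,\pm x_j)$. Moreover $\xi[x](x_i)>0$ if
and only if more than $n$ of the $2n$ statements ``$x_j=x_i$'' and
``$x_j\neq-x_i$'' hold. We obtain an expression $c_i$ of depth $O(\log n)$
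which equals $x_i$ if $\xi[x](x_i)>0$, and $0$ otherwise. This remains true if
$x_i=0$, since all encoded values then vanish. By Fact \ref{basic}.c, a
balanced sum of the $c_i$ equals $\digamma(x)$.

$(b)$ The sorting network of \cite{aks} gives the rearrangement
$y_1\geq\cdots\geq y_n$ of $x$ by expressions of depth $O(\log n)$ in $\max$
and $\min$. With $m=\lceil n/2\rceil$, we have
$$\digamma(x)=(y_1\boxplus y_n)\triangleleft(y_2\boxplus y_{n-1})
\triangleleft\cdots\triangleleft(y_m\boxplus y_{n+1-m}).$$
Indeed, if $y_1\neq-y_n$, the first bracket equals $\digamma(x)$ and has the
largest absolute value. If $y_1=-y_n$, we delete this pair and use induction.
\epf

\section{Lower Bounds on the Length of a Term}

The idea is to give some variables large values that cancel. The term must
still add the remaining variables, but many of its leaves can no longer affect
the root.

The {\bf branch} of a leaf is the path from this leaf to the root, both ends
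included. Its {\bf side nodes} are the siblings of the nodes of the branch.
Fact \ref{basic}.b and the identity $0\boxplus u=u$ give the following.

\begin{fact}\label{branch}
$(a)$ If $[v(x)]_\mu=[v(y)]_\mu$ for all leaves $v$, the same holds for all
nodes.

\noindent $(b)$ If $[v(x)]_\mu=0$ for all nodes $v$ of a branch, the same holds
for its side nodes. This is also true without truncation.
\end{fact}

\subsection{Cancelling Pairs on the Real Line}

The {\bf support} of a node is the set of indices $i$ such that $x_i$ occurs in
its subtree with a positive coefficient. Let $T$ represent $\digamma_I$ on
$\Real^I$, where $|I|\geq3$, and let $a,b\in I$ be distinct. A leaf
{\bf survives} if all nodes of its branch vanish at $e_a-e_b$. Let $T^{ab}$ be
the same tree, with the coefficients of all other leaves replaced by $0$. In
particular, $a$ and $b$ no longer belong to any support.

\begin{lem}\label{prune}
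The term $T^{ab}$ represents $\digamma_{I\setminus\{a,b\}}$.
\end{lem}
\pf Let $y_a=y_b=0$ and $z=e_a-e_b+\varepsilon y$, with $\varepsilon>0$ small.
Apply Fact \ref{branch}.a with $\mu$ the least positive coefficient of $T$. It
shows that a node which does not vanish at $e_a-e_b$ has the same value at $z$.

Let $v$ be a node which vanishes at $e_a-e_b$, as do all nodes above it. We
show by induction that $v(z)=\varepsilon v^{ab}(y)$, where $v^{ab}$ is the
corresponding node of $T^{ab}$. This is clear for a leaf. If both children of
$v$ vanish at $e_a-e_b$, the induction hypothesis applies to them. Otherwise
they have opposite nonzero values, which they keep at $z$. Then $v(z)=0$, and
no leaf below $v$ survives. This proves the claim. At the root it gives
$\varepsilon T^{ab}(y)=\digamma_I(z)=\varepsilon\digamma_{I\setminus\{a,b\}}(y)$.
\epf

Fix an integer $\theta\geq2$. A node is {\bf heavy} if its support has at least
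$\theta$ elements. A heavy node is {\bf minimal} if it has no heavy child. Let
$H(T)$ be the number of minimal heavy nodes. Their subtrees are disjoint, so
$H(T)$ is at most the length of $T$.

\begin{lem}\label{shrink}
Let $T$ represent $\digamma_I$, where $f=|I|\geq\theta+2$. There are distinct
$a,b\in I$ such that
$$H(T^{ab})\leq\Big(1-\frac{\theta(f-\theta)}{f^2}\Big)H(T).$$
\end{lem}
\pf Choose the pair $(a,b)$ uniformly at random. Let $u$ be a minimal heavy
node of $T$. Let $\hat u$ be the highest node whose subtree contains $u$ and no
other minimal heavy node. Say that $u$ is spoiled if $\hat u$ is not heavy in
$T^{ab}$.

The heavy nodes in the subtree of $\hat u$ form the path from $\hat u$ to $u$.
Hence, up to commutativity,
$$\hat u=w_1\boxplus\big(w_2\boxplus(\cdots\boxplus(w_{m-1}\boxplus w_m)\cdots)\big),$$
where no $w_j$ is heavy. Let $B_j$ be the set of indices which lie in the
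support of $w_j$ but not in those of $w_1,\dots,w_{j-1}$. Let $p$ be the least
integer with $|B_1\cup\cdots\cup B_p|\geq\theta$, and let $B_0$ be the
complement of this union in $I$.

The blocks $B_0,\dots,B_p$ partition $I$, and each has at most
$\max\{\theta,f-\theta\}$ elements. Thus
$\sum_{j=0}^p|B_j|^2\leq\theta^2+(f-\theta)^2$. So $a$ and $b$ lie in different
blocks with probability at least $2\theta(f-\theta)/f^2$.

Suppose that they do, and let $j\geq1$ be the least index such that $B_j$
contains one of them. The support of $w_j$ contains exactly one of $a,b$, so
$w_j(e_a-e_b)\neq0$. For each leaf of $w_j,\dots,w_m$, the node $w_j$ is on its
branch or is a side node. By Fact \ref{branch}.b, none of these leaves
survives. The new support of $\hat u$ is therefore contained in
$B_1\cup\cdots\cup B_{j-1}$. Since $j\leq p$, the node $u$ is spoiled.

Give the weight $1/2$ to each spoiled node, and the weight $1$ to each other
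minimal heavy node of $T$. Let $v$ be a minimal heavy node of $T^{ab}$. It is
heavy in $T$, so its subtree contains a weighted node. If it contains exactly
one, say $u$, then $v$ lies in the subtree of $\hat u$, and $u$ is not spoiled.
So the subtree of $v$ carries a weight of at least $1$ in all cases. Hence
$H(T^{ab})$ is at most the total weight, whose expectation is at most
$\big(1-\theta(f-\theta)/f^2\big)H(T)$. \epf

\begin{thm}\label{main}
For all sufficiently large $n$,
$$1.08^{\,n}\leq L(n)\leq2^{D(n)}\leq2^{\,n+O(\log^2n)}.$$
\end{thm}
\pf The upper bound is Proposition \ref{upper}. Let $T$ represent $\digamma$ on
$\Real^n$, and put $\theta=\lceil n/5\rceil$. Apply Lemmas \ref{shrink} and
\ref{prune} for $f=n,n-2,\dots$, as long as $f\geq\theta+2$. The last term
represents a sum of at least $\theta$ variables, so it still has a heavy node.
Summing over these values of $f$, we obtain
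$$\ln H(T)\geq\sum_f\frac{\theta(f-\theta)}{f^2}
=\frac12\int_\theta^n\frac{\theta(t-\theta)}{t^2}\,dt+O(1)
=\frac n{10}\Big(\ln5-\frac45\Big)+O(1).$$
The result follows because $(\ln5-4/5)/10>0.08>\ln1.08$. \epf

\subsection{Cancelling Blocks on a Finite Scale}

On $\{-k,\dots,k\}$ only $k-1$ successive cancellations are available. We make
each of them more effective by cancelling $r$ pairs at once.

Let $R$ be a set of $f\geq2r+1$ indices. Let $\Omega_r(R)$ be the set of
vectors of $\{-1,0,1\}^R$ with exactly $r$ entries $1$ and $r$ entries $-1$.
Given $\psi:\{-1,0,1\}^R\to\{-1,0,1\}$, an index $i$ is {\bf pivotal} at $s$ if
$s_i=0$, $\psi(s+e_i)=1$ and $\psi(s-e_i)=-1$.

\begin{lem}\label{influence}
Suppose that $\psi$ is nondecreasing and depends only on the coordinates in a
set $S\subset R$ with $|S|\leq f/2$. If $s$ is uniform in $\Omega_r(R)$, the
expected number of pivotal indices is at most $f/\sqrt r$.
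\end{lem}
\pf We may assume that $\sigma=|S|\geq1$. Choose uniformly a set $B\subset R$
of size $2r+1$. Then choose, uniformly and independently, an index $i\in B$ and
signs $z_j=\pm1$ for $j\in B$. Put $z_j=0$ outside $B$, and $s=z-z_ie_i$. Let
$A$ be the event that $i$ is pivotal at $s$, and let $Z$ be the event that
$\sum_js_j=0$. Given $Z$, the vector $s$ is uniform in $\Omega_r(R)$ and $i$ is
uniform among its zeros. So the expectation to be bounded is
$(f-2r)\Pr(A\mid Z)$. We use the standard estimates
$$\Pr(Z)=\binom{2r}r4^{-r}\geq\frac1{2\sqrt r},\qquad
\max_j\binom cj2^{-c}\leq\frac1{\sqrt{c+1}}.$$

Fix $B$, and put $b=|B\cap S|$ and $c=|B\setminus S|$. Since $\psi$ is
nondecreasing, an index $j\in B\cap S$ is pivotal at $z-z_je_j$ with
probability at most $\Ex\big(z_j\psi(z)\big)$. Indices outside $S$ are never
pivotal. Therefore
$$\Pr(A\mid B)\leq\frac1{2r+1}\,\Ex\Big|\sum_{j\in B\cap S}z_j\Big|
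\leq\frac{\sqrt b}{2r+1}.$$
The event $A$ forces $i\in S$, and it is determined by $i$ and the signs on
$B\cap S$. Given these data, $Z$ prescribes the sum of the $c$ other signs.
Hence
$$\Pr(A\cap Z\mid B)\leq\frac1{2r+1}\sqrt{\frac b{c+1}}.$$

It remains to average over $B$. By Vandermonde's identity,
$$\Ex\,\frac b{c+1}=\frac{\sigma}{f-\sigma+1}\binom f{2r+1}^{-1}
\sum_{b+c=2r+1}\binom{\sigma-1}{b-1}\binom{f-\sigma+1}{c+1}\leq1.$$
Jensen's inequality gives $\Pr(A\cap Z)\leq1/(2r+1)$, so
$\Pr(A\mid Z)\leq1/\sqrt r$. \epf

Now fix a term $T$ which equals $\digamma$ on $\{-k,\dots,k\}^n$. The largest
coefficient of $x_i$ is $T(e_i)=1$, so all coefficients are at most $1$.

A {\bf state} is a pair $(x,\mu)$, where $\mu\in\{2,\dots,k+1\}$ and
$x\in\{-k,\dots,k\}^n$, such that $\xi[x]$ vanishes identically and every
nonzero entry of $x$ has an absolute value of at least $\mu$. Its set of
{\bf free} indices is $R=\{i:x_i=0\}$. By Fact \ref{branch}.a, every node $v$
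satisfies
\begin{equation}\label{stable}
[v(x+y)]_\mu=[v(x)]_\mu\qquad\text{for all }y\in\Real^R\text{ with }\max_i|y_i|<\mu.
\end{equation}
A node is {\bf quiet} if $|v(x)|<\mu$. By \eqref{stable}, a node which is not
quiet keeps its value at $x+y$. A leaf is {\bf live} if its coefficient is $1$,
its index is free, and all nodes of its branch are quiet.

\begin{lem}\label{live}
In every state, each free index is the index of a live leaf.
\end{lem}
\pf Let $i\in R$. Call a node $v$ sensitive if $[v(x+e_i)]_1\neq[v(x)]_1$. The
root is sensitive, because $\digamma(x+e_i)=1$ and $\digamma(x)=0$. By Fact
\ref{basic}.b, a sensitive inner node has a sensitive child. So some branch
consists of sensitive nodes. Its leaf must have the index $i$ and the
coefficient $1$. By \eqref{stable}, sensitive nodes are quiet. \epf

Suppose that $\mu\geq3$, and put $\nu=\mu-1$. For each $s\in\Omega_r(R)$, the
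pair $(x+\nu s,\nu)$ is a new state. By \eqref{stable}, a leaf which is live in
the new state was live in the old one.

Order the leaves from left to right. For an interval $W$ of this order, let
$S(W)$ be the set of indices of its live leaves in the old state. Let
$S'(W)\subset S(W)$ be the corresponding set in the new state.

\begin{lem}\label{interval}
Suppose that $f=|R|\geq2r+1$ and $|S(W)|\leq f/2$. If $s$ is uniform in
$\Omega_r(R)$, then $\Ex|S'(W)|\leq2f/\sqrt r$.
\end{lem}
\pf By Lemma \ref{live}, $W$ does not contain all leaves. Consider the maximal
subtrees whose leaves all lie in $W$, and keep those which contain a live leaf.
The subtree of the parent of each of them contains the leaf just before $W$ or
the leaf just after $W$. Divide them into two families accordingly. It suffices
to show that each family contributes at most $f/\sqrt r$ indices to $S'(W)$ on
average.

In one family, the parents lie on a common branch. List its members as
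$w_1,\dots,w_m$, in the order of their parents from the root downwards. For
$z\in\{-1,0,1\}^R$ and any node $v$, put $\bar v(z)=[v(x+\nu z)]_\nu$. This is
a nondecreasing function of $z$. Let $\psi(z)$ be the sign of the first nonzero
number among $\bar w_1(z),\dots,\bar w_m(z)$, or $0$ if there is none. The
coordinatewise order implies the lexicographic order, so $\psi$ is
nondecreasing.

$(i)$ We show that $\psi$ depends only on the coordinates in $S(W)$. More
generally, this holds for $\bar v$ whenever $v$ lies in the subtree of some
$w_j$ and all nodes strictly above $v$ are quiet. We argue by induction. If $v$
is not quiet, $\bar v$ is constant by \eqref{stable}. If $v$ is a quiet inner
node, the induction hypothesis applies to its children. A quiet leaf $v$ is
live, and so has its index in $S(W)$, unless its index is not free or its
coefficient is less than $1$. In these two cases $\bar v$ is constant. Finally,
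the nodes above $w_j$ are quiet, because $w_j$ contains a live leaf.

$(ii)$ Suppose that a leaf of $w_l$, with index $i$, is live in the new state.
We show that $i$ is pivotal at $s$. We have $s_i=0$, and $\bar v(s)=0$ on the
branch of this leaf. By Fact \ref{branch}.b, the same holds on its side nodes.
For $j\leq l$, the parent of $w_j$ lies on this branch, so $\bar w_j(s)=0$.

At $s+e_i$, the leaf has the value $\nu$, and $\bar v(s+e_i)\geq0$ for each
side node $v$ by monotonicity. Hence $\bar v(s+e_i)>0$ along the branch. In
particular $\bar w_l(s+e_i)>0$, while $\bar w_j(s+e_i)\geq0$ for $j<l$. Thus
$\psi(s+e_i)=1$. In the same way $\psi(s-e_i)=-1$.

Lemma \ref{influence} now gives the required bound. \epf

\begin{thm}\label{finite}
For all integers $k\geq2$ and $r\geq1$ such that $4r(k-1)\leq n$,
$$L(n,k)\geq\Big(\frac{\sqrt r}{24}\Big)^{k-1}.$$
\end{thm}
\pf Start from the state $(0,k+1)$ and make $k-1$ transitions. Each of them
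uses $2r$ free indices. So at least $n/2$ indices are free throughout, and more
than $2r$ are free before each transition.

For a state, let $N$ be the least number of intervals $W$ with $|S(W)|\leq n/4$
that partition the leaves. Single leaves qualify, since $n\geq4$. Thus $N$ is
at most the length of $T$. By Lemma \ref{live}, $N\geq2$ in all our states.

Take an optimal partition before a transition. By Lemma \ref{interval}, we can
choose $s$ such that
$$\sum_W|S'(W)|\leq\frac{2nN}{\sqrt r}.$$
In the new state, merge adjacent intervals as long as the live leaves of their
union have at most $n/4$ distinct indices. Let $K\geq2$ be the final number of
intervals. Any two adjacent ones together carry more than $n/4$ such indices.
Hence
$$\frac K3\cdot\frac n4\leq\Big\lfloor\frac K2\Big\rfloor\frac n4
\leq\sum_W|S'(W)|,$$
and the new value of $N$ is at most $K\leq24N/\sqrt r$. Since $N\geq2$ after
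$k-1$ transitions, its initial value is at least $(\sqrt r/24)^{k-1}$. \epf

\begin{cor}\label{scale}
$(a)$ For each fixed $\varepsilon\in\,]0,1[$, we have $L(n,k)=n^{\Theta(k)}$
and $D(n,k)=\Theta(k\log n)$ as $n\to\infty$, uniformly for
$1\leq k\leq n^{1-\varepsilon}$.

\noindent $(b)$ There is a constant $c>0$ such that $D(n,n)\geq cn$ for all
$n\geq2$.
\end{cor}
\pf $(a)$ The upper bounds follow from Proposition \ref{peel}.a. For $k=1$ we
have $L(n,1)\geq n$. For $k\geq2$, apply Theorem \ref{finite} with
$r=\lfloor n/(4(k-1))\rfloor\geq n^\varepsilon/4-1$.

$(b)$ For large $n$, take $r=48^2$ and $k=1+\lfloor n/(4r)\rfloor$. Then
$L(n,n)\geq L(n,k)\geq2^{k-1}$. For the remaining $n$, use $D(n,n)\geq1$. \epf

We do not determine the best base of the exponential in Theorem \ref{main}, nor
the order of $D(n,k)$ when $k=n^{1-o(1)}$ and $k=o(n)$.

\section{Relation to $\mathbb B^\sharp$-Convexity}

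\subsection{Iterated Joins and Convex Combinations}

All operations now act coordinatewise on $\Real^d$. The {\bf join} of a set
$A\subset\Real^d$ is
$$J(A)=\{x\boxplus ty:\ x,y\in A,\ t\in[0,1]\}\supset A.$$
A set $C$ is $\mathbb B^\sharp$-convex when $J(C)=C$
\cite[Definition 3.1.1]{b13}, so the $\mathbb B^\sharp$-convex hull of $A$ is
$\bigcup_hJ^h(A)$. For $A=\{a_1,\dots,a_n\}$, this hull contains all
combinations
\begin{equation}\label{comb}
\bigboxplus_{i\in[n]}t_ia_i,\qquad t\in[0,1]^n,\quad\max_it_i=1,
\end{equation}
by \cite[Proposition 3.1.2]{b13}. If $A$ lies in one orthant, Fact
\ref{basic}.c shows that they are reached after $\lceil\log_2n\rceil$ joins, as
in ordinary convexity. In the whole space the number of joins can be
exponentially larger.

\begin{prop}
$(a)$ There is an integer $h=n+O(\log^2n)$, depending only on $n$, such that
$J^h(A)$ contains all combinations \eqref{comb}, for every $d$ and every set
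$A$ of $n$ points of $\Real^d$.

\noindent $(b)$ Let $c$ be the constant of Corollary \ref{scale}. For every
$n\geq2$, there are a dimension $d$ and a set
$A=\{a_1,\dots,a_n\}\subset\mathbb Z^d$ such that
$\bigboxplus_{i\in[n]}a_i\notin J^h(A)$ for all $h<cn$.
\end{prop}
\pf Call a term normalized if its largest coefficient is $1$. Up to
commutativity, the normalized terms of positive depth are exactly the terms
$T_1\boxplus tT_2$, with $T_1,T_2$ normalized and $t\in[0,1]$ distributed over
the leaves of $T_2$. By induction, $J^h(A)$ is the set of points
$T(a_1,\dots,a_n)$, where $T$ is normalized and has depth at most $h$.

$(a)$ In the pure term of Proposition \ref{upper}, replace each $x_i$ by
$t_ix_i$. Every variable occurs, so the new term is normalized.

$(b)$ Index the $d=(2n+1)^n$ coordinates by the vectors
$x\in\{-n,\dots,n\}^n$, and let the $x$-th coordinate of $a_i$ be $x_i$. The
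equality $T(a_1,\dots,a_n)=\bigboxplus_ia_i$ says that $T$ equals $\digamma$ on
$\{-n,\dots,n\}^n$. By Corollary \ref{scale}.b, the depth of $T$ is at least
$cn$. \epf

The limit segment $Co^\infty(x,y)$ is contained in $J^2(\{x,y\})$, by its
description through intermediate points \cite[Proposition 4.2.2]{b13}. Hence,
for the set of part $(b)$, at least $cn/2$ rounds are still needed if each
round adds the whole limit segment between any two points already obtained.

\end{document}
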